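# How far uniform nonsingularity reaches beyond monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Uniform nonsingularity** is a **P**-type condition under which complementarity problems over symmetric cones are uniquely solvable and amenable to smoothing methods. We determine the order of the number of nonmonotone directions that it allows on an irreducible cone of rank $r$. If a linear transformation $l$ is **uniformly nonsingular** with modulus $\alpha$, and $0<\varepsilon<\alpha/\|l\|$, then $l$ is strongly monotone with modulus $\alpha-\varepsilon\|l\|$ on a subspace of codimension at most $C(\varepsilon)r$. A version holds for Lipschitz nonlinear transformations. Examples on real, complex and quaternionic Hermitian matrices show that the order $r$ is attained with $\|l\|/\alpha$ bounded, and that $C(\varepsilon)$ must be unbounded. When no bound on $\|l\|/\alpha$ is imposed, $l$ can be negative definite on a subspace whose dimension is asymptotically a quarter of that of the algebra.

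## 1. Introduction

Let $\mathfrak J$ be a Euclidean Jordan algebra with cone of squares $K$. The complementarity problem for a transformation $f:\mathfrak J\to\mathfrak J$ asks for an $x$ with

$$x\in K,\qquad f(x)\in K,\qquad \langle x,f(x)\rangle=0.$$

Algorithms for this problem are usually analyzed for monotone $f$. The **Cartesian P**-property of Chen and Qi [2] admits nonmonotone linear problems, but on an irreducible cone it coincides with **strong monotonicity**. Chua and Yi [4] introduced the weaker condition of **uniform nonsingularity**. Under it, Chua, Lin and Yi [3] obtained unique solvability and the convergence of two smoothing methods. They also found that the condition is equivalent to **strong monotonicity** for Löwner operators and Lyapunov transformations [3, Theorems 3.2 and 3.3]. Sznajder, Gowda and Tao [12] later studied the linear case and gave a negative answer to the question, raised in [3], whether global unique solvability implies **uniform nonsingularity**.

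These results leave open how much the condition gains over monotonicity on an irreducible cone. We measure the gain by the *negative index* of a linear transformation $l$, that is, the number of negative eigenvalues of $(l+l^T)/2$. The answer depends on the ratio of $\|l\|$ to the modulus $\alpha$ of **uniform nonsingularity**. The same two quantities control the bounds on inverse Jacobians in [3, Lemma 4.2 and Proposition 4.4].

We show in Theorem 4.1 and Corollary 4.1 that, on a simple algebra of rank $r$, the equivalences of [3] extend to *all* linear transformations once $O(r)$ directions are set aside. The implied constant depends only on $\|l\|/\alpha$. Since the Hermitian matrix algebras have dimension of order $r^2$, the exceptional directions form a vanishing fraction of the space when this ratio is bounded.

Theorem 5.1 shows that neither restriction can be removed. On the Hermitian matrix algebras, the negative index can exceed any fixed multiple of $r$, for all large $r$, while $\|l\|/\alpha$ stays bounded. If the ratio is allowed to grow, the index can be $(\frac14-o(1))\dim\mathfrak J$.

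Both theorems come from one question: when can two orthogonal Hermitian matrices be given disjoint supports by a change of orthonormal basis? Related questions arise for quantum measurements without communication. There, approximate protocols always exist given enough auxiliary entanglement [1, 13], whereas exact protocols need not exist [7, 11]. Our Lemma 5.1 is an analogue of the latter results. In particular, finiteness in each dimension is combined with transcendence by Folkertsma, Grinko, Muuss and Speelman [7]. For the approximate problem we may not enlarge the matrices, and we need estimates independent of their order, so we give a direct construction. It borrows from the theory of orthogonal designs [8] the device of combining commuting matrices by means of anticommuting signed permutations.

Section 2 fixes notation. Section 3 constructs approximately disjoint pairs, and Section 4 derives the monotonicity theorem from them. The examples are in Section 5, and Section 6 concludes.

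## 2. Euclidean Jordan algebras

We follow [6] and use the trace inner product. A Jordan frame $\{c_1,\dots,c_r\}$ gives each $x\in\mathfrak J$ an orthogonal Peirce decomposition $x=\sum_{i\le j}x_{ij}$, where $x_{ii}\in\mathbb Rc_i$.

Up to isomorphism, a simple algebra is $\mathbb R$, a Lorentz algebra $\mathbb R\times\mathbb R^n$ with $n\ge2$ (rank $2$), the exceptional algebra (rank $3$, dimension $27$), or the algebra $\mathcal H_r(\mathbb F)$ of Hermitian matrices over $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ [6, Chapter V]. In $\mathcal H_r(\mathbb F)$ we have $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}XY$. Its Jordan frames are the sets $\{u_iu_i^*\}$ given by the columns of a unitary matrix $U$, and the Peirce components of $X$ correspond to the entries of $U^*XU$.

**Definition 2.1** ([3, 4]). A transformation $f:\mathfrak J\to\mathfrak J$ is **uniformly nonsingular** with modulus $\alpha>0$ if

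$$\Big\|f(x)-f(y)+\sum_{i\le j}d_{ij}(x-y)_{ij}\Big\|\ge\alpha\|x-y\|$$

for all $x,y\in\mathfrak J$, all Jordan frames and all $d_{ij}\ge0$.

**Definition 2.2** (Disjoint pair). A pair $(x,y)$ is *disjoint* if there is a Jordan frame in which, for every $i\le j$, at least one of $x_{ij}$ and $y_{ij}$ vanishes. The *defect* of an arbitrary pair is

$$\Delta(x,y):=\inf\{\|x-x'\|^2+\|y-y'\|^2:(x',y')\text{ is disjoint}\}.$$

**Lemma 2.1.** *The defect of Hermitian matrices is invariant under simultaneous unitary similarity, and has the following properties.*

(a) $\Delta(X,Y)\le2\Delta(X',Y')+2\|X-X'\|^2+2\|Y-Y'\|^2$.

(b) *If $X$ is block diagonal with blocks $X_i$, and $Y_i$ are the corresponding diagonal blocks of an arbitrary $Y$, then $\Delta(X,Y)\le\sum_i\Delta(X_i,Y_i)$.*

(c) *For matrices of order one, $\Delta(x,y)=\min\{x^2,y^2\}\le|xy|$.*

*Proof.* Only (b) needs comment. Modify each pair of diagonal blocks to make it disjoint, and change basis within each block. The first matrix still vanishes outside these blocks. ∎

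## 3. Approximately disjoint pairs

### 3.1. Diagonal pairs with two slopes

In this subsection all matrices are real, and $s,t>0$ are fixed. Implied constants depend only on $s$ and $t$, unless a subscript indicates otherwise.

A *list* $A$ is a finite multiset of positive numbers, called *weights*. We write $\#A$ for its size, $\Sigma A$ for its sum, called its *mass*, and $kA$ for the union of $k$ copies of $A$. For two lists $A$ and $B$, let $\Delta(A,B)$ be the defect of the pair of diagonal matrices whose pairs of diagonal entries $(x_i,y_i)$ are

$$\pm\sqrt{w/s}\,(1,-s)\quad(w\in A),\qquad \pm\sqrt{w/t}\,(1,t)\quad(w\in B).$$

Thus each weight $w$ accounts for two positions, both with $|x_iy_i|=w$.

We use the following rules without further comment. They follow from the definition, Lemma 2.1 and the inequality $(\sqrt w-\sqrt{w'})^2\le|w-w'|$.

- $\Delta(A,B)$ is homogeneous of degree one in the weights and subadditive under unions.
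- $\Delta(A,B)\le2(\Sigma A+\Sigma B)$. Hence weights may be discarded at a cost of twice their mass.
- If $(A',B')$ arises by changing weights by a total absolute amount $\beta$, then $\Delta(A,B)\le2\Delta(A',B')+O(\beta)$.
- The roles of $(A,s)$ and $(B,t)$ can be interchanged, by negating the second matrix.

Call a sequence of pairs $(A,B)$ *diffuse* if $\Sigma A\to1$, $\Sigma B\to1$, and the largest weight tends to zero. Our aim is to prove that $\Delta(A,B)\to0$ along every diffuse sequence.

Let $G$ be a finite vector space over the field with two elements, and let $\widehat G$ be its group of $\pm1$-valued characters. Convolutions and $\ell^1$-norms on $G$ refer to counting measure. For $H\subseteq G$, let $u_H$ be the uniform probability vector on $H$. Suppose that $\widehat G$ is partitioned into sets $Q$, each a coset of the annihilator $H_Q^\perp$ of some subspace $H_Q\subseteq G$. We then call the probability vector

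$$\pi=\sum_Q\frac{|Q|}{|G|}\,u_{H_Q}=\sum_Qu_{H_Q}^2$$

*admissible*. In particular, $u_H$ is admissible for every subspace $H$.

**Lemma 3.1.** *For each $n\ge1$ and $\varepsilon>0$ there is a positive integer $k=k(n,\varepsilon,s,t)$, independent of $G$, with the following property. Let $a_1,\dots,a_n$ be nonnegative functions on $G$, let $\pi_1,\dots,\pi_n$ be admissible, and put*

$$a=\sum_ja_j,\qquad b=\sum_ja_j*\pi_j.$$

*Let $G=G_1\sqcup G_2$, and let $A$ and $B$ be the lists of values of a positive function $w$ on $G_1$ and $G_2$. Then*

$$\Delta(kA,kB)\le O(k)\,\big(\|a-w1_{G_1}\|_1+\|b-w1_{G_2}\|_1+\varepsilon\|a\|_1\big).$$

*Proof.* Let $\xi$ take the values $-\sqrt{t/s}$ and $\sqrt{s/t}$ with probabilities $s/(s+t)$ and $t/(s+t)$. It has mean zero and variance one. Put $c=\max\{3,\mathbb E\xi^4\}$.

Fix $j$ and a partition defining $\pi_j$. Let $M:\widehat G\to\mathbb R$ equal an independent copy $\xi_Q$ of $\xi$ on each part $Q$. For any choice of $\chi_Q\in Q$, the inverse Fourier transform of $M$ is

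$$\zeta(g)=\frac1{|G|}\sum_\chi M(\chi)\chi(g)=\sum_Q\xi_Q\,\chi_Q(g)\,u_{H_Q}(g).$$

Therefore $\mathbb E\zeta^2=\pi_j$ and $\mathbb E\zeta^4\le c\pi_j^2$ pointwise. Let $\phi(g)=\pm\sqrt{a_j(g)}$, with uniform signs independent of each other and of $M$, and let $\psi=\phi*\zeta$. Averaging first over the signs, and using Minkowski's inequality in the last step, gives

$$\mathbb E\psi^2=a_j*\pi_j,\qquad \mathbb E\psi^4\le3\,\mathbb E(a_j*\zeta^2)^2\le3c\,(a_j*\pi_j)^2.$$

Since $\widehat\psi=M\widehat\phi$, the two possible values of $M$ give

$$\big(\widehat\phi/\sqrt s+\widehat\psi/\sqrt t\big)\big(-\sqrt s\,\widehat\phi+\sqrt t\,\widehat\psi\big)=0\quad\text{on }\widehat G.\tag{1}$$

For each $j$, take $R=\lceil3c/\varepsilon^2\rceil$ independent copies of $(\phi,\psi)/\sqrt R$. This gives $T=nR$ independent pairs $(\phi_\nu,\psi_\nu)$ satisfying (1), with $\sum_\nu\phi_\nu^2=a$. At each point, $\tilde b:=\sum_\nu\psi_\nu^2$ has mean $b$ and variance at most $3cb^2/R$. We may therefore fix an outcome with

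$$\|\tilde b-b\|_1\le\varepsilon\|b\|_1=\varepsilon\|a\|_1.\tag{2}$$

Put $k=2^{T-1}$, and define symmetric matrices of order $2k$ by

$$E_\nu=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(\nu-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(T-\nu)},\qquad1\le\nu\le T.$$

They are traceless, square to $I$, anticommute pairwise, and have pairwise disjoint supports. Set

$$\Phi=\sum_\nu\operatorname{Diag}(\phi_\nu)\otimes E_\nu,\qquad\Psi=\sum_\nu\operatorname{Diag}(\psi_\nu)\otimes E_\nu.$$

In the basis of normalized characters, $\operatorname{Diag}(\phi)$ has entries $\widehat\phi(\chi\chi')/|G|$. Hence (1) shows that the pair

$$\big(\Phi/\sqrt s+\Psi/\sqrt t,\ -\sqrt s\,\Phi+\sqrt t\,\Psi\big)\tag{3}$$

is disjoint.

In the original basis, $\Phi$ and $\Psi$ are block diagonal. Their blocks at $g\in G$ are $\sqrt{a(g)}\,S_g$ and $\sqrt{\tilde b(g)}\,S_g'$, where $S_g$ and $S_g'$ are traceless symmetric involutions. Replace these blocks by $(\sqrt{w(g)}S_g,0)$ if $g\in G_1$, and by $(0,\sqrt{w(g)}S'_g)$ if $g\in G_2$. The total squared change is at most

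$$2k\big(\|a-w1_{G_1}\|_1+\|\tilde b-w1_{G_2}\|_1\big).$$

After the replacement, (3) is orthogonally similar to the pair defined by $(kA,kB)$. The lemma now follows from (2). ∎

We apply this first to weights of comparable sizes, and then to weights of very different sizes. Henceforth, $q\ge4$ is a power of two and $\mathrm{GF}(q)$ is the field with $q$ elements.

**Lemma 3.2.** *Consider a diffuse sequence in which the weights within each list are equal, and $\#A/\#B$ stays bounded away from $0$ and $\infty$. Then $\Delta(A,B)\to0$.*

*Proof.* Put $N=\#A+\#B$. By passing to subsequences, we may assume that $\#A/N\to p\in(0,1)$. After a total change of $o(1)$, the weights are $1/(pN)$ in $A$ and $1/((1-p)N)$ in $B$.

Fix a large $q$. Let $G=\mathrm{GF}(q)^n$, with coordinate axes $H_1,\dots,H_n$. Put each point in $G_1$ independently with probability $p$. Let $w=1/p$ on $G_1$, and $w=1/(1-p)$ on its complement $G_2$. Take $\pi_j=u_{H_j}$. Let $a_j(g)$ equal

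$$\beta:=\frac1{np(1-p)^{q-1}}$$

if $(g+H_j)\cap G_1=\{g\}$, and zero otherwise.

The $n$ coordinate lines through $g$ meet only at $g$. Conditionally on $g\in G_1$, we therefore have

$$a(g)\sim\beta\operatorname{Bin}\big(n,(1-p)^{q-1}\big),\qquad b(g)=a(g)/q.$$

Conditionally on $g\in G_2$, we have

$$a(g)=0,\qquad b(g)\sim\frac\beta q\operatorname{Bin}\big(n,(q-1)p(1-p)^{q-2}\big).$$

As $n\to\infty$, the two scaled binomial variables converge in $L^1$ to $1/p$ and $(1-1/q)/(1-p)$. Thus the expectation of

$$\frac{\|a-w1_{G_1}\|_1+\|b-w1_{G_2}\|_1}{|G|}+\left|\frac{|G_1|}{|G|}-p\right|$$

tends to $2/q$. Fix $n$ and an outcome for which this quantity is at most $3/q$.

Apply Lemma 3.1 with $\varepsilon=1/q$ and divide the weights by $N$. It follows that a packet of $k|G_1|$ weights of $A$ and $k|G_2|$ weights of $B$ has defect $O_p(k|G|/(qN))$. Remove as many packets as possible. There are at most $N/(k|G|)$ of them, and the remaining mass is $O_p(1/q)+o(1)$. Hence $\limsup\Delta(A,B)=O_p(1/q)$. Now let $q\to\infty$. ∎

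**Lemma 3.3.** *If a diffuse sequence satisfies $\min A\ge q^8\max B$, then $\limsup\Delta(A,B)=O(1/q)$.*

*Proof.* Let $k=k(1,1/q,s,t)$ be given by Lemma 3.1. We first show that

$$\Delta(kA_0,kB_0)\le O(k)\,\big(\Sigma B_0/q+|\Sigma A_0-\Sigma B_0|\big)\tag{4}$$

whenever $\#B_0=q^h$ for an integer $h$ and $\min A_0\ge q^8\max B_0$.

Normalize so that $\Sigma B_0=1$. We may assume that $0<\Sigma A_0\le2$, since otherwise (4) follows by discarding all weights. Let $j_0\ge0$ be least with $q^{j_0}\ge\#A_0$. Then

$$\max B_0\le2q^{-8}/\#A_0\le2q^{-7-j_0}.$$

Consequently any collection of at most $q^{j_0+5}$ weights of $B_0$ has mass at most $1/q$. In particular, $h>j_0+5$.

Let $G=\mathrm{GF}(q)^h$, and let $V_j$ be the span of its first $j$ coordinate axes. For $j_0+5<j\le h$, partition $V_j\setminus V_{j-1}$ into the $q^2$ *classes of level $j$*

$$C=H_C\setminus V_{j-3},\qquad H_C=V_{j-3}+\mathrm{GF}(q)g\quad(g\in V_j\setminus V_{j-1}).$$

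Enumerate $G$ by listing $V_{j_0+5}$ first, and then one class after another in order of increasing level. Write the weights $v_1\ge v_2\ge\cdots$ of $B_0$ along this enumeration. This defines a function $v$ on $G$. Let $\beta_C$ be its sum over $C$.

A class of level $j$ has fewer than $q^{j-2}$ points and is preceded by at least $q^{j-1}$ points. Therefore

$$\sum_C\sum_{i\in C}\Big|v_i-\frac{\beta_C}{|C|}\Big|\le\sum_C|C|\sum_{i:\ i,i+1\in C}(v_i-v_{i+1})\le\frac1q\sum_{i<q^h}i(v_i-v_{i+1})\le\frac1q.$$

Also $\|u_C-u_{H_C}\|_1=2/q$, and $v$ has mass at most $1/q$ on $V_{j_0+5}$. Hence $\|v-\sum_C\beta_Cu_{H_C}\|_1\le4/q$.

For each class of level $j$, round $\beta_C$ down to a multiple $\beta_C'$ of $q^{3-j}$. The total loss is at most $\sum_{j\ge6}q^{5-j}\le2/q$. The cosets of $V_{j-3}^\perp$ have relative size $q^{3-j}$, and they form finer and finer partitions of $\widehat G$ as $j$ grows. Going through the classes in order, we can thus assign to $C$ unused cosets of $V_{j-3}^\perp$ of total relative size $\beta'_C$. Split these into cosets of $H_C^\perp$, and split what remains at the end into single points. This shows that

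$$\pi=\sum_C\beta'_Cu_{H_C}+\Big(1-\sum_C\beta'_C\Big)u_G$$

is admissible. It satisfies $\|\pi-v\|_1\le9/q$ and is invariant under translation by $V_{j_0}$.

Choose $G_1\subseteq V_{j_0}$ of size $\#A_0$. Let $a$ take the values of $A_0$ on $G_1$ and vanish elsewhere. Then $a*\pi=(\Sigma A_0)\pi$. Discard the weights of $B_0$ written on $G_1$, whose mass is at most $1/q$. Lemma 3.1, with $w=a$ on $G_1$ and $w=v$ elsewhere, now gives (4).

We return to the diffuse sequence. For $\#B$ large, choose $h$ with $q\le\#B/(kq^h)<q^2$, and let $N$ be the integer part of this quotient. Keep the $kNq^h$ largest weights of $B$. The others make up at most a fraction $1/q$ of its size, and hence of its mass.

Sort both lists and cut them into consecutive runs of length $kN$. Discard the incomplete run of $A$, and lower every weight to the minimum of its run. By telescoping, the total loss is at most $3kN$ times the largest weight, which is $o(1)$. What remains is $N$ copies of a pair $(kA_0,kB_0)$ to which (4) applies. Summing (4) gives $\Delta(A,B)\le O(1/q)+o(1)$. ∎

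**Proposition 3.1.** *Along every diffuse sequence, $\Delta(A,B)\to0$.*

*Proof.* Fix $q$ and a positive integer $N$. Sort $A$ and cut it into consecutive segments $A_1,\dots,A_N$ of mass $1/N+o(1)$. Distribute the weights of each segment cyclically into $N$ sublists, each of mass $1/N^2+o(1)$. Do the same with $B$. For each $(i,j)$, pair the $j$th sublist of $A_i$ with the $i$th sublist of $B_j$.

Let $I_i=[\log\min A_i,\log\max A_i]$, and define $I'_j$ in the same way from $B_j$. Within each family, the intervals have disjoint interiors. Call an interval *long* if its length exceeds $1/q$. There are three cases. By passing to subsequences, we may assume that each $(i,j)$ stays in one of them.

(i) The distance between $I_i$ and $I_j'$ is at least $8\log q$. By Lemma 3.3, the paired sublists have defect $O(1/(qN^2))+o(1)$.

(ii) The distance is smaller, and neither interval is long. Replace the weights of each sublist by their mean. The total change is $O(1/(qN^2))$, and the ratio of the sizes of the two sublists is bounded in terms of $q$. Lemma 3.2 gives the same estimate as in (i).

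(iii) The distance is smaller, and one of the intervals is long. We count the pairs with $I_i$ long; the other count is symmetric. Either $I_i$ lies in the interior of $I'_j$, or it comes within $8\log q$ of an endpoint of $I'_j$. The former happens for at most one $j$ for each $i$. For each endpoint, the latter happens for at most $16q\log q+2$ long intervals. So there are $O(Nq\log q)$ pairs in this case, and we discard them.

Altogether, $\limsup\Delta(A,B)=O(1/q+q\log q/N)$. Let $N\to\infty$ and then $q\to\infty$. ∎

### 3.2. General pairs

We next remove the restrictions that there are only two slopes and that the second matrix is diagonal. A real disjoint pair is also disjoint over $\mathbb C$ and $\mathbb H$, so Proposition 3.1 applies over each $\mathbb F$.

**Proposition 3.2.** *For every $\delta>0$ there is $\eta>0$, independent of $r$ and $\mathbb F$, with the following property. Let $X,Y\in\mathcal H_r(\mathbb F)$ have norms at most one and satisfy $\langle X,Y\rangle=0$. Suppose that $X$ is diagonal, and that the diagonal entries $x_i$ of $X$ and $y_i$ of $Y$ satisfy*

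$$|x_i|\le\eta,\qquad(x_{r+1-i},y_{r+1-i})=-(x_i,y_i)\qquad(1\le i\le r).$$

*Then $\Delta(X,Y)<\delta$.*

*Proof.* Consider a sequence of such pairs with $\eta\to0$. Fix $\gamma\in(0,1)$ and put $L=\lceil1/\gamma\rceil$. It suffices to prove that $\Delta(X,Y)\le O(\gamma)+o(1)$, where the implied constants are now absolute. Note that $|x_iy_i|\le\eta$, $\sum|x_iy_i|\le1$ and $\sum x_iy_i=0$.

Set aside the indices with $\min\{|x_i|,|y_i|\}\le\gamma\max\{|x_i|,|y_i|\}$. They contribute at most $2\gamma$ to $\sum|x_iy_i|$. At the other indices, round $|x_i|$ and $|y_i|$ down to integer powers of $1+\gamma$, keeping the signs. This changes each matrix by at most $\gamma$ in norm, and changes $\sum x_iy_i$ by at most $2\gamma$. The slopes $y_i/x_i$ now lie in a finite set $\mathcal S$ depending only on $\gamma$.

For each value of $(x_i,y_i)$, set aside fewer than $L$ further indices so that its multiplicity becomes divisible by $L$. For a given slope, the possible products $|x_iy_i|$ belong to a geometric progression and are at most $\eta$. These further indices thus contribute $o(1)$ to $\sum|x_iy_i|$.

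Split the remaining indices into groups of $L$ with equal values. Send the members of each group to $L$ blocks by independent uniformly random bijections. Up to order, every block has the same diagonal part $(X_0,Y_0)$. Two distinct indices share a block with probability at most $1/L$. So, for some outcome, the off-diagonal entries of $Y$ inside the blocks have total squared norm at most $1/L$. Treating the indices set aside as blocks of order one, we obtain from Lemma 2.1

$$\Delta(X,Y)\le4L\,\Delta(X_0,Y_0)+O(\gamma)+o(1).\tag{5}$$

The pairs of diagonal entries of $(X_0,Y_0)$ are symmetric under negation. They are therefore described by one list of weights for each slope in $\mathcal S$. The total mass is at most one, and the total masses for negative and for positive slopes differ by $O(\gamma/L)+o(1)$.

Put $\mu=\gamma/(L|\mathcal S|)$. Cut each list into pieces of mass between $\mu$ and $\mu+\eta$, discarding a remainder of mass less than $\mu$. Match pieces of negative slope with pieces of positive slope as far as possible, and discard the unmatched ones. The total discarded mass is $O(\gamma/L)+o(1)$. There are at most $1/\mu$ matched pairs. Each has defect $o(1)$, by Proposition 3.1 and the finiteness of $\mathcal S$. Hence $\Delta(X_0,Y_0)\le O(\gamma/L)+o(1)$, and (5) completes the proof. ∎

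The hypotheses of Proposition 3.2 can be enforced by $O(r)$ odd equations. This gives the main result of the section.

**Theorem 3.1.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. Let $\mathfrak J$ be simple of rank $r$, and let $W\subseteq\mathfrak J$ be a subspace with $\dim W>C_\delta r$. Let $g$ be a continuous odd map from the unit sphere of $W$ to the unit ball of $\mathfrak J$, with $\langle x,g(x)\rangle=0$ for all $x$. Then $\Delta(x,g(x))<\delta$ for some $x$.*

*Proof.* Take $\eta$ from Proposition 3.2. Put $n=\lceil\eta^{-2}\rceil$ and $C_\delta=\max\{9,4n+2\}$. The statement is vacuous for $\mathbb R$ and for the exceptional algebra.

In a Lorentz algebra, choose a unit vector $x=(0,\bar x)\in W$ and write $g(x)=(y_0,\bar y)$. Since $\bar y\perp\bar x$, there is a unit vector $u\perp\bar x$ with $\bar y\in\mathbb Ru$. The pair $(x,g(x))$ is disjoint in the frame $\frac12(1,\pm u)$.

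Now let $\mathfrak J=\mathcal H_r(\mathbb F)$. A matrix of rank at most $n$ has the form $\sum_{i=1}^n\pm v_iv_i^*$. Those of unit norm therefore form a semialgebraic set of dimension less than $4nr$. By a dimension count, a generic linear map $P:\mathfrak J\to\mathbb R^{4nr}$ vanishes at none of them.

Let $\Theta$ be the Löwner operator that applies $\lambda\mapsto\operatorname{sign}(\lambda)\max\{|\lambda|-\eta,0\}$ to the eigenvalues. It is odd and continuous. If $\|x\|=1$, then $\Theta(x)$ has rank at most $n$. Thus $P\Theta(x)=0$ forces all eigenvalues of $x$ into $[-\eta,\eta]$.

Let $\lambda(x)$ be the vector of eigenvalues in decreasing order, and let

$$\mathcal D(x)=\{\operatorname{diag}(U^*g(x)U):U\text{ unitary},\ U^*xU=\operatorname{Diag}\lambda(x)\}.$$

This map has compact graph and nonempty values. The Schur–Horn theorem [10] says that the diagonals of the unitary conjugates of a Hermitian matrix form the convex hull of the permutations of its eigenvalue vector. It holds over each $\mathbb F$, because $(|U_{ij}|^2)$ is doubly stochastic and Horn's converse needs only real orthogonal matrices. Applying it within each eigenspace of $x$ shows that $\mathcal D(x)$ is convex.

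Let $R$ reverse the coordinates of $\mathbb R^r$. Since $\lambda(-x)=-R\lambda(x)$ and $\mathcal D(-x)=-R\mathcal D(x)$, the map

$$\Xi(x)=\big\{\big(P\Theta(x),\ (I+R)\lambda(x),\ (I+R)y\big):y\in\mathcal D(x)\big\}\subseteq\mathbb R^{(4n+2)r}$$

satisfies $\Xi(-x)=-\Xi(x)$. It has compact graph and nonempty convex values.

Suppose that $0\notin\Xi(x)$ for all $x$. Strict separation and a partition of unity give a continuous map $v$ with $\langle v(x),z\rangle>0$ for all $z\in\Xi(x)$. Then $v(x)-v(-x)$ is odd and nowhere zero. As $\dim W>(4n+2)r$, this contradicts the Borsuk–Ulam theorem.

Hence $0\in\Xi(x)$ for some $x$. In a suitable basis, $(x,g(x))$ then satisfies the hypotheses of Proposition 3.2. ∎

## 4. Strong monotonicity up to codimension $O(r)$

A strongly monotone transformation with modulus $\alpha$ is **uniformly nonsingular** with the same modulus. We now show that, on a simple algebra, the converse nearly holds in some direction of every large subspace.

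**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ with the following property. Let $\mathfrak J$ be simple of rank $r$. Let $f:\mathfrak J\to\mathfrak J$ be Lipschitz with constant $m$ and **uniformly nonsingular** with modulus $\alpha>\varepsilon m$. Then, for every $a\in\mathfrak J$, every $\rho>0$ and every subspace $W$ with $\dim W>C(\varepsilon)r$, there is $h\in W$ with $\|h\|=\rho$ and*

$$\langle2h,\ f(a+h)-f(a-h)\rangle\ge(\alpha-\varepsilon m)\|2h\|^2.$$

*Proof.* Put $\delta=\varepsilon/4$ and $C(\varepsilon)=C_{\delta^2}$. The transformation

$$F(x)=\frac{f(a+\rho x)-f(a-\rho x)}{2\rho}$$

is odd and Lipschitz with constant $m$. For every $x\in\mathfrak J$, every Jordan frame and all $d_{ij}\ge0$, it satisfies

$$\Big\|F(x)+\sum d_{ij}x_{ij}\Big\|\ge\alpha\|x\|.\tag{6}$$

In particular, $\alpha\le m$.

Apply Theorem 3.1 to $g(x)=\big(F(x)-\langle x,F(x)\rangle x\big)/m$. We obtain a unit vector $x\in W$ and a disjoint pair $(x',y')$ with $\|x-x'\|\le\delta$ and $\|g(x)-y'\|\le\delta$. Write $\theta=\langle x,F(x)\rangle$ and $\theta^\pm=\max\{\pm\theta,0\}$, so that $\theta^-\le m$.

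Take a frame in which $(x',y')$ is disjoint, and let $\sigma>0$. Put $d_{ij}=\theta^-$ where $x'_{ij}\ne0$, and $d_{ij}=m/\sigma$ elsewhere. Apply (6) to $x'-\sigma y'$ and let $\sigma\downarrow0$. This gives

$$
\begin{aligned}
\alpha(1-\delta)&\le\|F(x')+\theta^-x'-my'\|\\
&\le\|F(x)+\theta^-x-mg(x)\|+3m\delta=\theta^++3m\delta.
\end{aligned}
$$

Thus $\theta^+\ge\alpha-\varepsilon m>0$, and so $\theta\ge\alpha-\varepsilon m$. Take $h=\rho x$. ∎

**Corollary 4.1.** *Let $\mathfrak J$ be simple of rank $r$, and let $l$ be linear and **uniformly nonsingular** with modulus $\alpha$. If $0<\varepsilon<\alpha/\|l\|$, then*

$$\langle x,l(x)\rangle\ge(\alpha-\varepsilon\|l\|)\,\|x\|^2$$

*on a subspace of codimension at most $C(\varepsilon)r$. In particular, if $\|l\|/\alpha\le\kappa$, then the negative index of $l$ is at most $C(1/(2\kappa))\,r$.*

*Proof.* By Theorem 4.1, the eigenvectors of $(l+l^T)/2$ with eigenvalues below $\alpha-\varepsilon\|l\|$ span a space of dimension at most $C(\varepsilon)r$. Take its orthogonal complement. ∎

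*Remark 4.1.* If $f$ is differentiable and **uniformly nonsingular** with modulus $\alpha$, then so is each Jacobian $Jf(x)$, by taking limits of difference quotients. The corollary therefore applies at every point, with no global Lipschitz assumption.

*Remark 4.2.* Simplicity is needed. On $\mathfrak J\oplus\mathfrak J$, the transformation $(x_1,x_2)\mapsto(x_1-3x_2,x_2)$ has norm at most $4$. Back substitution shows that it is **uniformly nonsingular** with modulus $1/5$. Yet it is negative definite on $\{x_1=x_2\}$.

*Remark 4.3.* Global unique solvability gives no such bound. For even $r$, let $Q$ be the direct sum of $r/2$ plane rotations through $\pi/3$. Since $Q+Q^T$ is positive definite, the isometry $X\mapsto QXQ^T$ of $\mathcal H_r(\mathbb R)$ has the **GUS**-property; see [9]. Its symmetric part has the eigenvalue $-1/2$ with multiplicity $r(r+2)/4$.

## 5. Nonmonotone uniformly nonsingular transformations

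The approximation in Theorem 3.1 cannot be made exact, and this is the source of our examples. For $\tau\in\mathbb R$, $Z\in\mathcal H_b(\mathbb F)$ and $r\ge2b$, define block diagonal matrices of order $r$ by

$$X_\tau(Z)=\operatorname{Diag}(Z,\ \tau Z,\ 0),\qquad Y_\tau(Z)=\operatorname{Diag}(-\tau Z,\ Z,\ 0).$$

They commute and have equal norms. Moreover, $\langle X_\tau(Z),Y_\tau(Z')\rangle=0$ for all $Z$ and $Z'$.

**Lemma 5.1.** *If $\tau$ is transcendental and $Z\ne0$, then $(X_\tau(Z),Y_\tau(Z))$ is not disjoint.*

*Proof.* Fix $b$, $r$, $\mathbb F$ and a symmetric set $S$ of matrix positions. Let $\mathcal T$ consist of those $\tau\in\mathbb R$ for which there are $Z\ne0$ and a unitary $U$ such that

$$\tilde X=U^*X_\tau(Z)U\ \text{ vanishes outside }S,\qquad\tilde Y=U^*Y_\tau(Z)U\ \text{ vanishes on }S.$$

By the Tarski–Seidenberg theorem, $\mathcal T$ is described by finitely many sign conditions on polynomials with rational coefficients. If it contains a transcendental number, it therefore contains an interval. By semialgebraic choice and the piecewise smoothness of semialgebraic functions [5, Chapters 6 and 7], we may take $Z$ and $U$ to be $C^1$ functions of $\tau$ on a subinterval.

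Let dots denote derivatives in $\tau$, and put $\Omega=U^*\dot U$. Then

$$\frac{d\tilde X}{d\tau}=U^*\operatorname{Diag}(\dot Z,\ Z+\tau\dot Z,\ 0)\,U+\tilde X\Omega-\Omega\tilde X.$$

This matrix vanishes outside $S$, so it is orthogonal to $\tilde Y$. Since $\tilde X$ and $\tilde Y$ commute,

$$\langle\tilde X\Omega-\Omega\tilde X,\tilde Y\rangle=\operatorname{Re}\operatorname{tr}\,\Omega(\tilde Y\tilde X-\tilde X\tilde Y)=0.$$

It follows that $0=\langle\dot Z,-\tau Z\rangle+\langle Z+\tau\dot Z,Z\rangle=\|Z\|^2$, a contradiction. ∎

Henceforth, $\tau>0$ is a fixed transcendental number, and we drop it from the notation. For a unitary matrix $U$ with columns $u_i$, put

$$\omega_U(X,Y)=\sum_{i,j}|u_i^*Xu_j|\,|u_i^*Yu_j|.$$

This is a seminorm in each argument, and $\omega_U(X,Y)\le\|X\|\,\|Y\|$. Because Lemma 5.1 holds for every $r$ with the same $\tau$, it yields an estimate that is uniform in $r$.

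**Lemma 5.2.** *For each $n\ge1$ there is $\gamma_n\in(0,1]$ such that*

$$\omega_U(X(Z),Y(Z))\ge\gamma_n\|X(Z)\|^2$$

*for every $\mathbb F$, all $r\ge2b$, every unitary $U$, and every $Z\in\mathcal H_b(\mathbb F)$ of rank at most $n$.*

*Proof.* It suffices to treat a fixed $\mathbb F$ and matrices $Z$ of unit norm and rank exactly $n$. There are a matrix $Z_0\in\mathcal H_n(\mathbb F)$ of unit norm and an isometry $V:\mathbb F^{2n}\to\mathbb F^r$ with $X(Z)=VX_0V^*$ and $Y(Z)=VY_0V^*$, where

$$X_0=\operatorname{Diag}(Z_0,\tau Z_0),\qquad Y_0=\operatorname{Diag}(-\tau Z_0,Z_0).$$

For each nonzero $v_i=V^*u_i$, place mass $\|v_i\|^2$ at $v_i/\|v_i\|$. The resulting measure $\mu$ on the unit sphere of $\mathbb F^{2n}$ satisfies $\int vv^*\,d\mu=I$, and

$$\omega_U(X(Z),Y(Z))=\iint|v^*X_0v'|\,|v^*Y_0v'|\,d\mu(v)\,d\mu(v').\tag{7}$$

The nonnegative measures with $\int vv^*\,d\mu=I$ have total mass $2n$ and form a weakly compact set. So the right side of (7) attains a minimum over all such measures and all $Z_0$ of unit norm. We show that this minimum is positive.

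If it were zero, the integrand would vanish on $\operatorname{supp}\mu\times\operatorname{supp}\mu$. By Carathéodory's theorem, $I=\sum_{i=1}^Nz_iz_i^*$ for some real multiples $z_i$ of points of $\operatorname{supp}\mu$. The matrix $[z_1\cdots z_N]$ has orthonormal rows, so it forms the first $2n$ rows of a unitary matrix of order $N$. Conjugation by that matrix turns $\operatorname{Diag}(X_0,0)$ and $\operatorname{Diag}(Y_0,0)$ into $(z_i^*X_0z_j)$ and $(z_i^*Y_0z_j)$. These have disjoint supports, contrary to Lemma 5.1. ∎

**Theorem 5.1.** *For each $k\ge1$ there is $\alpha_k>0$ with the following property. Let $r\ge2k$, $b=\lfloor r/2\rfloor$ and $d=\dim_{\mathbb R}\mathbb F$. Then $\mathcal H_r(\mathbb F)$ carries a linear transformation $l$ with $\|l\|\le2$ that is **uniformly nonsingular** with modulus $\alpha_k$ and satisfies*

$$\langle x,l(x)\rangle=-\alpha_k\|x\|^2$$

*on a subspace of dimension $k+\frac12dk(2b-k-1)$.*

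*Proof.* Let $\mathcal Z$ be the space of $Z\in\mathcal H_b(\mathbb F)$ with $Z_{ij}=0$ whenever both $i$ and $j$ exceed $k$. It has the stated dimension, and its members have rank at most $2k$. Let $W=X(\mathcal Z)$, and let $\Pi$ be the orthogonal projector onto $W^\perp$. Define a skew-adjoint transformation $S$ of norm one by

$$SX(Z)=Y(Z),\qquad SY(Z)=-X(Z)\qquad(Z\in\mathcal Z),$$

with $S=0$ on the orthogonal complement of $X(\mathcal Z)\oplus Y(\mathcal Z)$. Put $l_0=\Pi+S$ and $\gamma=\gamma_{2k}$. We claim that $l_0$ is **uniformly nonsingular** with modulus $\gamma^2/36$.

Take a unit vector $x$, a frame given by a unitary matrix $U$, and numbers $d_{ij}\ge0$. Put $z=\sum d_{ij}x_{ij}$ and $\beta=\|l_0(x)+z\|$. We may assume that $\beta\le1$. Every entry of $U^*zU$ is a nonnegative multiple of the corresponding entry of $U^*xU$. Hence $\langle x,z\rangle=\omega_U(x,z)$, and

$$\|\Pi x\|^2+\omega_U(x,z)=\langle x,l_0(x)+z\rangle\le\beta.$$

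Write $x-\Pi x=X(Z)$. Since $l_0(X(Z))=Y(Z)$ and $\|l_0\|\le2$, we have

$$\|X(Z)-x\|\le\sqrt\beta,\qquad\|Y(Z)+z\|\le2\sqrt\beta+\beta\le3\sqrt\beta.$$

Also $\|Y(Z)\|\le1$ and $\|X(Z)\|^2\ge1-\beta$. Lemma 5.2 now gives

$$\gamma(1-\beta)\le\omega_U(X(Z),Y(Z))\le\omega_U(x,Y(Z))+\sqrt\beta\le\omega_U(x,z)+4\sqrt\beta\le5\sqrt\beta.$$

Thus $\gamma\le6\sqrt\beta$, which proves the claim.

Finally, put $\alpha_k=\gamma^2/72$ and $l=l_0-\alpha_kI$. By the triangle inequality, $l$ is **uniformly nonsingular** with modulus $\alpha_k$, and $\|l\|\le\|\Pi-\alpha_kI\|+\|S\|\le2$. On $W$, its quadratic form is $-\alpha_k\|x\|^2$. ∎

**Corollary 5.1.** *Let $\nu(r,\kappa)$ be the largest negative index of a **uniformly nonsingular** linear transformation on $\mathcal H_r(\mathbb F)$ with $\|l\|/\alpha\le\kappa$. Let $\nu(r,\infty)$ be the largest such index with no restriction on this ratio.*

(a) *For each $k\ge1$, every finite $\kappa\ge2/\alpha_k$ and all $r\ge2k$,*

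$$\tfrac14kr\le\nu(r,\kappa)\le C(1/(2\kappa))\,r.$$

*In particular, any valid choice of $C(\varepsilon)$ in Theorem 4.1 tends to infinity as $\varepsilon\downarrow0$.*

(b) *For $r\ge2$,*

$$\nu(r,\infty)\ge\dim\mathcal H_{\lfloor r/2\rfloor}(\mathbb F)=\big(\tfrac14-O(1/r)\big)\dim\mathcal H_r(\mathbb F).$$

*Proof.* The dimension in Theorem 5.1 is at least $k(b+1)/2\ge kr/4$. Together with Corollary 4.1, this gives (a). For (b), take $k=b$. ∎

*Remark 5.1.* The examples are sensitive to scaling of the cone. Take $\mathbb F=\mathbb R$, $r=2$ and $k=1$. Let $\Gamma(x)=DxD$ with $D=\operatorname{Diag}(1,\sqrt\tau)$, and put $l_1=\Gamma^Tl_0\Gamma$. Then $l_1(I)=\operatorname{Diag}(-\tau,\tau)$, which has zero diagonal in the basis $(1,\pm1)/\sqrt2$. In this frame, take $x=I-\sigma l_1(I)$, $d_{11}=d_{22}=0$ and $d_{12}=1/\sigma$. As $\sigma\downarrow0$,

$$l_1(x)+\sum d_{ij}x_{ij}=-\sigma\,l_1(l_1(I))\to0.$$

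Thus $l_0$ is **uniformly nonsingular** and $l_1$ is not. For the usual action $l\mapsto\Gamma^Tl\Gamma$, this conflicts with the invariance under cone automorphisms of simple algebras announced in the abstract of [12]. None of our proofs uses [12].

## 6. Conclusion

On the cones of positive semidefinite matrices of order $r$, the largest negative index allowed by **uniform nonsingularity** is $\Theta(r)$ for each sufficiently large fixed bound on $\|l\|/\alpha$. It is $\Theta(r^2)$ when there is no bound. The theorems of [3] therefore do cover linear problems on irreducible cones with many nonmonotone directions. However, in any family where the number of these directions grows faster than the rank, $\|l\|/\alpha$ tends to infinity. We have not determined the rate of growth of $C(\varepsilon)$, or whether the fraction $1/4$ in Corollary 5.1(b) is best possible.
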